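\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Dual Averaging on a Ladder: Minimax Regret for Stochastic Convex Optimization under Unknown Growth and Unknown Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative regret of minimizing an unknown convex function from random gradients is studied. The gradients may have infinite variance. For functions on an interval, the random-walk policy of Vakili, Salgia and Zhao adapts to three classes of functions at the price of logarithmic factors, provided that the noise parameters are known. A policy is developed here that removes all of these factors and works in every dimension. Its regret is within a constant factor of the minimax regret simultaneously for every horizon, every convex growth profile around the minimizer, every noise level, and every moment order $b\in[b_0,2]$. Besides the domain, its only input is the lower bound $b_0>1$, and it is shown that no policy has this guarantee for all $b>1$. For sharp minima, the regret is bounded in time, even under infinite variance. The upper bounds follow from one inequality, valid for adversarial gradients as well, that controls regret by a Lorentz norm of the distances between the query points and the comparator.
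\end{abstract}

\section{Introduction}

\subsection{Stochastic Convex Optimization}

A learner wishes to minimize a convex function $f(x)=\E[F(x,\xi)]$ over a compact convex set $\X$. At each time $t$ it selects a point $x_t$, suffers the loss at that point, and sees a random gradient. Its performance over $T$ steps is measured by the cumulative regret, the expected total loss above that of a minimizer $x^*$. Every query is charged. A procedure that returns an accurate final point may therefore still have poor regret.

Two features determine how small the regret can be: how fast $f$ grows away from $x^*$, and how heavy the tails of the gradients are. Neither is usually known. This paper asks whether one policy can do as well, up to a constant factor, as the best policy that knows both.

\subsection{Gradient Descent and the Random Walk on a Tree}

With bounded gradients and suitable step sizes, stochastic gradient descent~\cite{RM} has regret $O(\sqrt T)$ for convex functions and $O(\log T)$ for strongly convex functions~\cite{Zink,HAK}. The step sizes differ between the two cases. Vakili, Salgia and Zhao~\cite{VSZ} showed that on $\X=[0,1]$ a single policy, the Random Walk on a Tree (RWT), handles convex functions, strongly convex functions, and sharp functions, whose slope is bounded away from zero. Their bounds, recalled in Table~\ref{tab}, cover sub-Gaussian noise and noise with a finite $b$-th moment. The tests that steer the walk need the sub-Gaussian parameter, or the order and the value of the moment bound.

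Two other lines of work improve parts of this result. Universal online algorithms, which began with MetaGrad~\cite{MetaGrad}, attain $O(\sqrt T)$ and $O(\log T)$ together in any dimension~\cite{Maler}. The recent algorithm of Yang et al.~\cite{Yang} does so without a gradient bound. Its logarithmic regret is, however, proportional to the largest squared gradient norm observed, which can be of order $T^{2/b}$ under heavy tails. For heavy tails, Liu~\cite{Liu} proved that AdaGrad has the optimal order $T^{1/b}$ for convex functions without knowing the noise. For strongly convex functions with known modulus, he obtained $O(T^{2-b})$, which is polynomially larger than the bound of RWT.

\subsection{DAL: A Minimax and Adaptive Approach}

We propose Dual Averaging on a Ladder (DAL). Suppose that
\[
f(x)-f(x^*)\ge\int_0^{\|x-x^*\|}h(r)\,dr
\]
for a nondecreasing $h\ge0$, that the gradient norms have $b$-th moment at most $\sigma^b$, and that $\X$ has diameter $D$. The regret of DAL is then at most a constant times
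\begin{equation}\label{eq:intro}
\int_0^D\sigma\min\Big\{T^{1/b},\ \big(\sigma/h(r)\big)^{1/(b-1)}\Big\}\,dr .
\end{equation}
The policy is not given $h$, $\sigma$, $b$ or $T$. It is given a number $b_0\in(1,b]$, and the constant depends on $b_0$ alone. For each $h\le\sigma$ we prove a lower bound of the same order, which holds already on an interval and for policies that know all the parameters.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & convex & strongly convex & sharp & growth $\|x-x^*\|^\kappa$, $\kappa>2$\\
\hline
\multicolumn{5}{|c|}{Sub-Gaussian noise}\\
\hline
RWT~\cite{VSZ} & $\sqrt{T\log T\log\log T}$ & $\log T\log\log T$ & $\log T$ & --\\
Universal~\cite{Maler,Yang} & $\sqrt T$ & $\log T$ & $\log T$ & $T^{\frac{\kappa-2}{2(\kappa-1)}}\,\mathrm{polylog}\,T$\\
DAL and lower bound & $\sqrt T$ & $\log T$ & $1$ & $T^{\frac{\kappa-2}{2(\kappa-1)}}$\\
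\hline
\multicolumn{5}{|c|}{Finite $b$-th moment, $1<b<2$}\\
\hline
RWT~\cite{VSZ} & $T^{\frac1b}\,\mathrm{polylog}\,T$ & $T^{\frac{2-b}{b}}\,\mathrm{polylog}\,T$ & $\log T$ & --\\
Gradient methods~\cite{Liu} & $T^{\frac1b}$ & $T^{2-b}$ & -- & --\\
DAL and lower bound & $T^{\frac1b}$ & $T^{\frac{2-b}{b}}$ & $1$ & $T^{\frac{\kappa-b}{b(\kappa-1)}}$\\
\hline
\end{tabular}
\caption{Regret orders in $T$. RWT is one-dimensional. The universal row assumes bounded gradients, and its last two entries are those implied by the second-order bound discussed after Theorem~\ref{thm:lin}.}\label{tab}
\end{table}

All six regret orders of~\cite{VSZ} are thus replaced by the exact ones. In particular, the order $\log T$, listed in~\cite{VSZ} as a lower bound for sharp functions, is not a lower bound when the slope is fixed. To our knowledge, the minimax regret~\eqref{eq:intro} and its simultaneous attainment are new even for bounded gradients.

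The policy runs dual averaging around the mean of its past queries. Its regularizer is a sum of Huber functions, one for each dyadic gradient size $2^k$. We call these the levels of a ladder. A level gives curvature inside its own radius, and that radius grows when queries fall outside it. The step size is consequently small near the center and large at distances that have seldom been visited.

A gradient that is too large for the available curvature is not truncated. It is offset by extra slope in the regularizer. This slope waits in a queue and is withdrawn at a rate set by the length of the queue. The queue takes the place of an estimate of the tails.

\subsection{Other Related Work}

Salgia, Zhao and Vakili~\cite{PCM} extended one-dimensional routines to higher dimensions by coordinate minimization, for strongly convex and separably nonsmooth functions. Koolen, Gr\"unwald and van Erven~\cite{KGE} derived fast stochastic regret from second-order bounds under a Bernstein condition. We use their self-bounding argument in our last step. Dynamic regret under unknown heavy tails is studied in~\cite{Agg}.

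For the error of a single final point, optimal rates under power growth are given in~\cite{RS,JN}, and restart schemes that exploit local growth in~\cite{XLY}. Adaptation up to logarithmic factors is obtained in~\cite{JN} and, for individual functions on an interval, in~\cite{ZCDL}. Sharp high-probability rates under heavy tails, for convex and strongly convex functions, appear in~\cite{Zhang26}. These results concern the output and not the cost of the queries.

Several ingredients of DAL are borrowed. The update and its telescoping analysis are those of dual averaging~\cite{Nes,McM}. Centering at an average of earlier iterates in order to adapt to curvature is due to Cutkosky and Boahen~\cite{CB} and Cutkosky and Orabona~\cite{CO}. A Huber-type penalty was used against heavy tails with known parameters by Zhang and Cutkosky~\cite{ZC}. Lower bounds built from rare large gradients go back to~\cite{NY}, and obstructions to adapting to unknown moments are known for bandits~\cite{Gen}. What we add to the algorithmic side are the ladder of self-adjusting radii and the queues.

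\section{Problem Formulation}

Let $\X\subset\R^d$ be compact and convex, with Euclidean diameter $D$. Let $f$ be convex on $\X$, with a minimizer $x^*$. At time $t$ a policy $\pi$ selects $x_t\in\X$ on the basis of the history $\F_{t-1}$. It then observes $G_t=G(x_t,\xi_t)$, where $\E[G_t\mid\F_{t-1}]=g(x_t)$ is a subgradient of $f$ at $x_t$. The regret is
\[
R_\pi(T)=\E\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).
\]

\subsection{Function Characteristics}

A \emph{growth profile} of $f$ is a nondecreasing function $h:(0,D]\to[0,\infty)$ such that
\begin{equation}\label{eq:growth}
f(x)-f(x^*)\ge\int_0^{\|x-x^*\|}h(r)\,dr\qquad\text{for all }x\in\X .
\end{equation}
Every convex function has the profile $h=0$. An $\alpha$-strongly convex function has the profile $h(r)=\alpha r$. We call $f$ \emph{sharp} if it has a constant profile $h=\delta>0$. This includes the non-differentiable class of~\cite{VSZ}, where $d=1$ and $|g(x)|\ge\delta$ for $x\ne x^*$.

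\subsection{Noise Characteristics}

We assume that for some $b\in(1,2]$ and $L,\sigma\ge0$, not both zero,
\begin{equation}\label{eq:noise}
\E\big[(\|G_t\|-L)_+^b\mid\F_{t-1}\big]\le\sigma^b\qquad\text{for all }t .
\end{equation}
The heavy-tailed model of~\cite{VSZ} is the case $L=0$. A bound $\sigma^b$ on the $b$-th moment of $\|G_t-g(x_t)\|$ gives~\eqref{eq:noise} with $L=g_{\max}=\sup_x\|g(x)\|$. With $b=2$, this covers the sub-Gaussian model of~\cite{VSZ}. Bounded gradients are the case $\sigma=0$. We write
\[
S(n)=L\sqrt n+\sigma n^{1/b},\qquad n\ge0 .
\]

\section{Dual Averaging on a Ladder}

Fix $b_0\in(1,2]$ and put $J=\lceil 2/(b_0-1)\rceil\ge2$. The policy has two components: a rule that selects the query point, and a rule that updates each level.

\subsection{The Query Rule}

Epoch $m=0,1,\ldots$ consists of the times $2^m\le t<2^{m+1}$. It has a center $c_m$. The center $c_0$ is an arbitrary point of $\X$, and for $m\ge1$ the center $c_m$ is the average of $x_1,\ldots,x_{2^m-1}$.

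Each level $k\in\Z$ holds three nonnegative numbers, all zero at time $1$: a mass $Q_{k,t}$, a width $y_{k,t}$, and a queue length $B_{k,t}$. The level is \emph{active} at time $t$ if $Q_{k,t}\ge J$. Its \emph{radius} is
\[
\rho_{k,t}=\sum_{j\le k}4^{j-k}y_{j,t}.
\]
For $a,\rho\ge0$ let
\[
H_\rho(a)=\begin{cases}a^2/(4\rho),&a<2\rho,\\ a-\rho,&a\ge2\rho.\end{cases}
\]
This function is convex and nondecreasing in $a$, is $1$-Lipschitz in $\rho$, and satisfies $0\le H_\rho(a)\le a$. At a time $t$ of epoch $m$, the query $x_t$ is the minimizer over $\X$ of
\begin{equation}\label{eq:Phi}
\Phi_t(x)=\sum_{s=2^m}^{t-1}\langle G_s,x-c_m\rangle+\sum_{k\in\Z}2^k\Big(8\cdot\1\{Q_{k,t}\ge J\}\,H_{\rho_{k,t}}(\|x-c_m\|)+2B_{k,t}\|x-c_m\|\Big).
\end{equation}
If there are several minimizers, the one nearest to $c_m$ is taken. In particular, $x_{2^m}=c_m$.

\subsection{The Update of a Level}

Let $a_t=\|x_t-c_m\|$. Level $k$ is \emph{closed} at time $t$ if it is active and $a_t<\rho_{k,t}$. Otherwise it is \emph{open}. Let $O_{k,t}$ be the indicator that it is open. This indicator is known before $G_t$ is seen. The update is given in Fig.~\ref{fig}.

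\begin{figure}[h]
\centering
\fbox{\parbox{5.2in}{
$\rhd$ \emph{Mass.} Let $w_{k,t}=\min\{1,\|G_t\|^2/4^k\}$ and $Q_{k,t+1}=Q_{k,t}+w_{k,t}$.\\[0.5em]
$\rhd$ \emph{Arrival.} Let $A_{k,t}=O_{k,t}\,\1\{2^k\le\|G_t\|<2^{k+1}\}$.\\[0.5em]
$\rhd$ \emph{Service.} Let $\mu_{k,t}=O_{k,t}\,\1\{B_{k,t}>J\}\min\{1,B_{k,t}^4/2^m\}$, with $\mu_{k,0}=0$.\\[0.5em]
$\rhd$ \emph{Width.} Let $y_{k,t+1}=y_{k,t}+(O_{k,t}w_{k,t}+\mu_{k,t}+\mu_{k,t-1})\,a_t$.\\[0.5em]
$\rhd$ \emph{Queue.} Let $B_{k,t+1}=B_{k,t}+A_{k,t}-\mu_{k,t}$. Reset it to $0$ if the epoch ends.
}}
\caption{The update of level $k$ at a time $t$ of epoch $m$.}\label{fig}
\end{figure}

Only finitely many levels have to be stored. The levels for which $2^{k+1}$ is below every nonzero gradient norm seen so far are all in the same state. The levels with $4^k>\sum_{s<t}\|G_s\|^2$ are inactive and have empty queues, and their masses and widths are $4^{-k}$ times common values. For the same reasons, all the series above converge.

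\section{Regret Analysis}

We first bound the regret along every trajectory in terms of the state of the ladder. We then bound that state in expectation. In the upper bounds, \eqref{eq:noise} is assumed with $b\in[b_0,2]$, and $C$ denotes a constant that depends only on $b_0$ and may change from line to line.

\subsection{The Regret along a Trajectory}

Fix $T$. For each epoch with $2^m\le T$, let $T_m=\min\{T,2^{m+1}-1\}$ and
\[
\Lambda_m=\sum_k2^k\Big(8\cdot\1\{Q_{k,T_m}\ge J\}+2(B_{k,T_m}+A_{k,T_m})\Big).
\]
This bounds the slope of the regularizer at the end of the epoch. Let $Y=\sum_k2^ky_{k,T+1}$.

\begin{lemma}\label{lem:path}
For every sequence of gradients and every $u\in\X$,
\[
\sum_{t=1}^T\langle G_t,x_t-u\rangle\le(2J+22)\,Y+\sum_{m:\,2^m\le T}\Lambda_m\|c_m-u\| .
\]
\end{lemma}

The proof is in Appendix A. The term $Y$ is paid once and not in every epoch, which is what allows the regret to stay bounded.

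\subsection{The Growth of the Queues and the Radii}

Define
\[
q_k=2(L/2^k)^2+2(\sigma/2^k)^b,\qquad\gamma=\frac J{J+1},\qquad\phi(z)=\min\{z^\gamma,z^{1/4}\}.
\]
Since $\min\{1,(v+z)^2\}\le2v^2+2z^b$ for $v,z\ge0$, condition~\eqref{eq:noise} gives
\begin{equation}\label{eq:q}
\E[w_{k,t}\mid\F_{t-1}]\le q_k,\qquad\E[A_{k,t}\mid\F_{t-1}]\le q_kO_{k,t}.
\end{equation}
The policy does not know $q_k$. The next lemma shows that the queues nevertheless stay short, and that little service takes place at a rate much above $q_k$.

\begin{lemma}\label{lem:queue}
For every level $k$:
\begin{itemize}
\item[(a)] $\E[B_{k,t}+A_{k,t}\mid\F_{2^m-1}]\le C\phi(q_k2^m)$ at every time $t$ of epoch $m$;
\item[(b)] $\E\sum_{t\ge1}\mu_{k,t}\1\{\mu_{k,t}>\lambda q_k\}\le C\lambda^{-J}$ for every $\lambda\ge48$.
\end{itemize}
\end{lemma}

The proof is in Appendix B. Both terms of Lemma~\ref{lem:path} can now be expressed through the number of queries that are far from $u$. Let
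\[
N_u(r)=\#\{t\le T:\|x_t-u\|>r\},\qquad\bar N_u(r)=\E N_u(r).
\]

\begin{lemma}\label{lem:state}
For every fixed $u\in\X$, both $\E Y$ and $\E\sum_m\Lambda_m\|c_m-u\|$ are at most $C\int_0^DS(\bar N_u(r))\,dr$.
\end{lemma}

The proof is in Appendix C.

\subsection{The Cumulative Regret}

Lemmas~\ref{lem:path} and~\ref{lem:state} use nothing about the gradients except~\eqref{eq:noise}. Together they prove the following inequality.

\begin{theorem}\label{thm:lin}
Let $(G_t)$ be any adapted sequence that satisfies~\eqref{eq:noise} with $b\in[b_0,2]$. For every $T$ and every fixed $u\in\X$, the queries of DAL satisfy
\[
\E\sum_{t=1}^T\langle G_t,x_t-u\rangle\le C\int_0^D\Big(L\,\bar N_u(r)^{1/2}+\sigma\,\bar N_u(r)^{1/b}\Big)\,dr .
\]
\end{theorem}

Up to normalization, the two integrals are the Lorentz $L^{2,1}$ and $L^{b,1}$ norms of the distances $\|x_t-u\|$. To compare with earlier bounds, take an arbitrary deterministic sequence with $\|G_t\|\le L$. Let $\Delta_1\ge\cdots\ge\Delta_T$ be these distances in decreasing order. Theorem~\ref{thm:lin} gives
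\[
\sum_{t=1}^T\langle G_t,x_t-u\rangle\le CL\sum_{t=1}^T\frac{\Delta_t}{\sqrt t}\le CL\min\Big\{2D\sqrt T,\ \Big((1+\log T)\sum_{t=1}^T\|x_t-u\|^2\Big)^{1/2}\Big\}.
\]
The last expression has the form of the dimension-free guarantees in~\cite{Maler,Yang}, with the gradient norms replaced by $L$. Its logarithm comes from the Cauchy--Schwarz inequality and is absent from the middle expression.

For $p\in(1,2]$ and $s>0$ define
\[
\Gamma_p(s,h,T)=\int_0^Ds\min\Big\{T^{1/p},\ \big(s/h(r)\big)^{1/(p-1)}\Big\}\,dr,
\]
with the conventions $s/0=\infty$ and $\Gamma_p(0,h,T)=0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be convex with growth profile $h$, and let~\eqref{eq:noise} hold with $b\in[b_0,2]$. For every $T\ge1$,
\[
R_{\mathrm{DAL}}(T)\le C\big(\Gamma_2(L,h,T)+\Gamma_b(\sigma,h,T)\big),
\]
where $C$ depends only on $b_0$. In particular:
\begin{itemize}
\item For convex functions,
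\[
R_{\mathrm{DAL}}(T)\le CD\big(L\sqrt T+\sigma T^{1/b}\big).
\]
\item For $\alpha$-strongly convex functions, with $\ell(s)=s^2\big(1+\log_+(\alpha D\sqrt T/s)\big)$ and $\ell(0)=0$,
\[
R_{\mathrm{DAL}}(T)\le\frac C\alpha\begin{cases}\ell(L)+\ell(\sigma),&b=2,\\[2pt] \ell(L)+\dfrac{\sigma^2}{2-b}\,T^{(2-b)/b},&b<2.\end{cases}
\]
\item For sharp functions with slope $\delta$,
\[
R_{\mathrm{DAL}}(T)\le CD\Big(\frac{L^2}\delta+\frac{\sigma^{b/(b-1)}}{\delta^{1/(b-1)}}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix D. The regret is bounded in $T$ whenever $h^{-1/(b-1)}$ is integrable on $(0,D]$. For growth of order $\|x-x^*\|^\kappa$ and $\sigma>0$, there is a transition at $\kappa=b$. The bound is of order $1$ for $\kappa<b$, of order $\log T$ for $\kappa=b$, and of order $T^{(\kappa-b)/(b(\kappa-1))}$ for $\kappa>b$.

\subsection{Lower Bounds}

Theorem~\ref{thm:main} is tight for each profile and each horizon. Since~\eqref{eq:noise} forces $\|g(x_t)\|\le L+\sigma$, we consider profiles that are bounded by $L+\sigma$.

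\begin{theorem}\label{thm:lower}
Let $\X=[0,D]$. Fix $T$, $b$, $L$, $\sigma$ and a nondecreasing $h$ with values in $[0,L+\sigma]$. For every policy $\pi$, possibly randomized and depending on these quantities, there are a convex function with profile $h$ and gradient distributions satisfying~\eqref{eq:noise} such that
\[
R_\pi(T)\ge\frac1{1152}\big(\Gamma_2(L,h,T)+\Gamma_b(\sigma,h,T)\big).
\]
\end{theorem}

The proof is in Appendix E. For $\sigma=0$ the gradients are bounded, so the orders for sub-Gaussian noise are also exact. Optimality here refers to the class~\eqref{eq:noise}. On an interval with nearly noiseless gradients, the dependence on $L=g_{\max}$ can be pessimistic. In that regime the constant $g_{\max}^2/\delta$ for sharp functions can exceed the bound of RWT until $\log T$ is large.

It remains to explain the input $b_0$. On $\X=[0,1]$, let $K_b(\pi)\in[0,\infty]$ be the smallest constant such that $R_\pi(T)\le K_b(\pi)\Gamma_b(\sigma,h,T)$ for all $T,\sigma,h$ and all problems that satisfy~\eqref{eq:growth} and~\eqref{eq:noise} with $L=0$.

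\begin{theorem}\label{thm:b0}
If $K_b(\pi)<\infty$ for some $b\in(1,2]$, then $K_2(\pi)\ge1/(16(b-1))$. Consequently, no policy has $K_b(\pi)<\infty$ for all $b\in(1,2]$.
\end{theorem}

The proof is in Appendix F. Thus the constant in Theorem~\ref{thm:main} has to grow as $b_0\downarrow1$, even on problems with finite variance. We have not optimized our constant in $b_0$.

\section{Conclusion}

We determined, up to a constant factor, the minimax cumulative regret of first-order stochastic convex optimization for every growth profile and every moment order in $(1,2]$. One policy attains it in all dimensions and at all horizons, given only a lower bound on the moment order, and some such restriction is necessary. The guarantees hold in expectation and measure growth from a single minimizer. High-probability bounds, and growth measured from a set of minimizers, are left open.

\section*{Appendix A}

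We record three consequences of the definitions. First, widths and radii are nondecreasing in time, and
\begin{equation}\label{eq:rho}
y_{k,t}\le\rho_{k,t}\le4\rho_{k+1,t},\qquad\sum_k2^k\rho_{k,T+1}=2Y .
\end{equation}
Second, an active level stays active, and
\begin{equation}\label{eq:inactive}
\sum_{t:\ k\text{ inactive at }t}w_{k,t}\le J+1 .
\end{equation}
Third, $A_{k,t}\le w_{k,t}$ implies $B_{k,t}\le Q_{k,t}$. Hence
\begin{equation}\label{eq:serve}
\mu_{k,t}>0\quad\Longrightarrow\quad k\text{ is active at time }t\text{ and }a_t\ge\rho_{k,t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
For $t$ in epoch $m$, write $c=c_m$ and define
\[
\Phi_t^+(x)=\Phi_t(x)+\langle G_t,x-c\rangle+\sum_k2^{k+1}A_{k,t}\|x-c\| .
\]

\emph{The cost of one gradient.} We find $s_t\ge0$ such that
\begin{equation}\label{eq:stab}
\Phi_t^+(x)\ge\Phi_t(x_t)+\langle G_t,x_t-c\rangle-s_t\qquad\text{for all }x\in\X .
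\end{equation}
If $G_t=0$, take $s_t=0$. Otherwise let $j$ satisfy $2^j\le\|G_t\|<2^{j+1}$.

Suppose that level $j$ is open. Then $A_{j,t}=w_{j,t}=1$, and so $\Phi_t^+(x)\ge\Phi_t(x)\ge\Phi_t(x_t)$. Thus~\eqref{eq:stab} holds with
\[
s_t=2^{j+1}a_t\le2\cdot2^j(y_{j,t+1}-y_{j,t}).
\]

Suppose that level $j$ is closed. All sufficiently high levels are inactive, so there is a closed level $k\ge j$ such that $i=k+1$ is open. Put $\rho=\rho_{k,t}>a_t$. If $\|x-x_t\|\le\rho$, then $\|x-c\|<2\rho$, and the Huber term of level $k$ in~\eqref{eq:Phi} equals $2^{k+1}\|x-c\|^2/\rho$. The other terms are convex and $x_t$ minimizes $\Phi_t$. Hence, for $x\in\X$ and $v=\|x-x_t\|$,
\[
\Phi_t(x)-\Phi_t(x_t)\ge2^{k+1}\min\{v^2/\rho,\ v\}.
\]
For $v\le\rho$ this is strong convexity, and for $v>\rho$ it follows by convexity along the segment from $x_t$ to $x$. Since $\|G_t\|<2^{k+1}$,
\[
\|G_t\|v-2^{k+1}\min\{v^2/\rho,\ v\}\le\frac{\|G_t\|^2\rho}{2^{k+3}}=2^{k-1}w_{i,t}\,\rho\le2^iw_{i,t}\,\rho_{i,t}.
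\]
So~\eqref{eq:stab} holds with $s_t=2^iw_{i,t}\rho_{i,t}$. If the open level $i$ is active, then $\rho_{i,t}\le a_t$, and $s_t\le2^i(y_{i,t+1}-y_{i,t})$. By~\eqref{eq:rho} and~\eqref{eq:inactive}, the times at which $i$ is inactive contribute at most $2(J+1)Y$ in total. Altogether,
\[
\sum_{t\le T}s_t\le(2J+4)Y .
\]

\emph{The cost of changing the regularizer.} Let $t$ and $t+1\le T$ be in the same epoch. Activating a level adds a nonnegative term, and $H_\rho$ is $1$-Lipschitz in $\rho$. Therefore
\begin{equation}\label{eq:change}
\Phi_{t+1}(x_{t+1})\ge\Phi_t^+(x_{t+1})-s_t',\qquad s_t'=\sum_k2^k\big(8(\rho_{k,t+1}-\rho_{k,t})+2\mu_{k,t}a_{t+1}\big).
\end{equation}
We have $\mu_{k,t}a_{t+1}\le y_{k,t+2}-y_{k,t+1}$. With~\eqref{eq:rho}, this shows that the sum of $s_t'$ over all such $t$ is at most $16Y+2Y$.

\emph{Summation.} At the start of epoch $m$ we have $\Phi_{2^m}(x_{2^m})=0$. Apply~\eqref{eq:stab} with $x=x_{t+1}$ and~\eqref{eq:change} for $2^m\le t<T_m$, and then~\eqref{eq:stab} with $x=u$ for $t=T_m$. This gives
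\[
\sum_{t=2^m}^{T_m}\big(\langle G_t,x_t-c\rangle-s_t\big)-\sum_{t=2^m}^{T_m-1}s_t'\le\Phi_{T_m}^+(u)\le\sum_{t=2^m}^{T_m}\langle G_t,u-c\rangle+\Lambda_m\|u-c\|,
\]
where the last step uses $H_\rho(a)\le a$. Rearranging and summing over the epochs proves the lemma.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Fix a level and drop the index $k$. Fix an epoch $m$, put $n=2^m$, and condition on $\F_{n-1}$. The queue starts the epoch at zero. At the last time of the epoch, $B_{t+1}$ denotes the value before the reset.

\emph{An exponential moment.} Let $z\ge e$ and $\beta\ge J$ satisfy $\beta^4\ge zqn$. We claim that at every time of the epoch
\begin{equation}\label{eq:exp}
\E z^{B_t}\le1+qnz^{\beta+1}.
\end{equation}
It suffices to show that $\E[z^{B_{t+1}}\mid\F_{t-1}]\le z^{B_t}+qz^{\beta+1}$. If the level is closed, the queue does not change. If $B_t\le\beta$, then $z^{B_{t+1}}\le z^{B_t}+A_tz^{\beta+1}$, and~\eqref{eq:q} applies. If the level is open and $B_t>\beta$, then either $\mu_t=1$ or $\mu_t=B_t^4/n\ge zq$. In the first case the queue cannot grow. In the second,
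\[
\E[z^{A_t-\mu_t}\mid\F_{t-1}]\le(1+zq)e^{-zq}\le1 .
\]
This proves~\eqref{eq:exp}.

\emph{Part (a).} If $qn\le1$, bound $B_t+A_t$ by the number of arrivals in the epoch, whose mean is at most $qn\le\phi(qn)$. If $qn>1$, use~\eqref{eq:exp} with $z=e$ and $\beta=\max\{J,(eqn)^{1/4}\}$. By Jensen's inequality,
\[
\E[B_t+A_t]\le\beta+2+\log(2qn)\le C(qn)^{1/4}.
\]

\emph{Part (b).} Let $X_m$ be the sum of $\mu_t\1\{\mu_t>\lambda q\}$ over the epoch. Put $v=\lambda qn$ and $\theta=\max\{J,v^{1/4}\}$. The inequality $\mu_t>\lambda q$ requires $B_t>\theta$.

Consider $(B_t-\theta+1)_+$, which starts at zero. When $B_t>\theta$, it changes by exactly $A_t-\mu_t$. At other times it increases by at most $A_t\1\{B_t>\theta-2\}$. Since it is nonnegative at the end of the epoch, $X_m\le\sum_tA_t\1\{B_t>\theta-2\}$. Hence
\begin{equation}\label{eq:X}
\E X_m\le qn\max_t\Pr(B_t>\theta-2).
\end{equation}

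The event in~\eqref{eq:X} requires at least $J-1$ earlier arrivals in the epoch. By~\eqref{eq:q} and a union bound over their times, its probability is at most $(qn)^{J-1}$. Thus $\E X_m\le(v/\lambda)^J$. As $v$ doubles from one epoch to the next, the epochs with $v<(4J)^4$ contribute at most $C\lambda^{-J}$.

For the other epochs take $\beta=\theta/2=v^{1/4}/2\ge2J$ and $z=\lambda/16\ge e$, so that $\beta^4=zqn$. Markov's inequality for $z^{B_t}-1$ and~\eqref{eq:exp} give $\Pr(B_t>2\beta-2)\le2qnz^{3-\beta}$. Since $\beta\ge J+1$,
\[
\E X_m\le2(qn)^2z^{3-\beta}=2\beta^8z^{1-\beta}\le2e^{J+1}z^{-J}\beta^8e^{-\beta}.
\]
The value of $\beta$ is multiplied by $2^{1/4}$ in each epoch, so these terms also sum to at most $C\lambda^{-J}$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Write $N=N_u$ and $\bar N=\bar N_u$. Both vanish on $[D,\infty)$. We begin with two estimates that are used for both terms.

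The function $\phi$ is concave with $\phi(0)=0$, so it is subadditive. For $p\in\{b,2\}$ we have $p\gamma\ge2b_0/(b_0+1)>1$ and $p/4\le1/2$. Splitting the sum at $2^k=s$ therefore gives $\sum_k2^k\phi((s/2^k)^p)\le Cs$. Using this with $(s,p)=(L\sqrt n,2)$ and $(s,p)=(\sigma n^{1/b},b)$, we obtain
\begin{equation}\label{eq:levels}
\sum_k2^k\phi(q_kn)\le CS(n)\qquad\text{for all real }n\ge0 .
\end{equation}

Next, let $P_m(r)$ be the fraction of the queries averaged in $c_m$ that lie farther than $r$ from $u$. For $m=0$ the only such query is $x_1=c_0$. The variable $P_m(r)$ is $\F_{2^m-1}$-measurable. For $2^m\le T$, the triangle inequality and the definition of $N$ give
\begin{equation}\label{eq:center}
\|c_m-u\|\le\int_0^\infty P_m(r)\,dr,\qquad P_m(r)\le\min\{1,2^{1-m}N(r)\}.
\end{equation}

\emph{Step 1: the width along a trajectory.} Fix a level and drop the index $k$. Put $W_t=w_t+2\mu_t+\mu_{t-1}$. We show that for every $r\ge0$,
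\begin{equation}\label{eq:width}
y_{T+1}\le(J+8)r+\sum_{t\le T}W_ta_t\1\{a_t>r\}.
\end{equation}
We may assume $y_{T+1}>r$. Let $\tau\ge2$ be the first time with $y_\tau>r$. The increments $y_{t+1}-y_t$ with $t\le\tau-2$ sum to at most $r$. Each increment with $a_t>r$ is at most $(w_t+\mu_t+\mu_{t-1})a_t$. It remains to treat the times $t\ge\tau-1$ with $a_t\le r$.

The times $\tau-1$ and $\tau$ contribute at most $3r$ each. The times at which the level is inactive contribute at most $(J+1)r$, by~\eqref{eq:inactive} and~\eqref{eq:serve}. At every other such time the level is active and $a_t\le r<y_t\le\rho_t$. It is therefore closed, and the increment is $\mu_{t-1}a_t$. If $\mu_{t-1}>0$, then~\eqref{eq:serve} gives $a_{t-1}\ge y_{t-1}>r\ge a_t$. So the increment is at most $\mu_{t-1}a_{t-1}\1\{a_{t-1}>r\}$. Adding these bounds proves~\eqref{eq:width}.

\emph{Step 2: the expected width.} Let $\nu(s)=\E\,\#\{t\le T:a_t>s\}$. This function is nonincreasing and right-continuous, and it vanishes at $D$. Since $a_t$ is $\F_{t-1}$-measurable, \eqref{eq:q} and Lemma~\ref{lem:queue}(b) give, for $\lambda\ge48$,
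\[
\E\sum_{t\le T}W_t\1\{a_t>s\}\le(1+3\lambda)\,q\nu(s)+C\lambda^{-J}.
\]
If $0<q\nu(s)\le1$, the choice $\lambda=48(q\nu(s))^{-1/(J+1)}$ bounds the left side by $C\phi(q\nu(s))$. The same bound is trivial if $\nu(s)=0$.

Let $r$ be the smallest nonnegative number with $q\nu(r)\le1$. Insert the identity
\[
a\1\{a>r\}=r\1\{a>r\}+\int_r^\infty\1\{a>s\}\,ds
\]
into~\eqref{eq:width} and take expectations. Since $\phi(q\nu(s))\ge1$ for $s<r$,
\[
\E y_{T+1}\le Cr+C\int_r^\infty\phi(q\nu(s))\,ds\le C\int_0^\infty\phi(q\nu(s))\,ds .
\]
Summing over the levels by~\eqref{eq:levels} gives $\E Y\le C\int_0^\infty S(\nu(s))\,ds$.

\emph{Step 3: from the centers to the comparator.} Let $r>0$, and let $t\le T$ be in epoch $m$. By~\eqref{eq:center} and $t<2^{m+1}$,
\[
a_t\le\|x_t-u\|+r+\frac4t\int_r^\infty N(s)\,ds .
\]
So $a_t>3r$ implies that $\|x_t-u\|>r$ or $t<\frac4r\int_r^\infty N(s)\,ds$. Hence
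\[
\nu(3r)\le\bar N(r)+\frac4r\int_r^\infty\bar N(s)\,ds\le5\sum_{i\ge0}2^i\bar N(2^ir).
\]
The function $S$ is subadditive, and $S(zn)\le z^{1/b}S(n)$ for $z\ge1$. Therefore
\[
\int_0^\infty S(\nu(s))\,ds\le15\sum_{i\ge0}2^{-i(1-1/b)}\int_0^\infty S(\bar N(r))\,dr\le C\int_0^DS(\bar N(r))\,dr .
\]
This proves the bound on $\E Y$.

\emph{Step 4: the slopes.} By~\eqref{eq:center}, it suffices to fix $r$, put $n=\bar N(r)$, and prove that $\E\sum_m\Lambda_mP_m(r)\le CS(n)$. We may assume $n>0$.

For the part of $\Lambda_m$ that comes from the queues, condition on $\F_{2^m-1}$. By Lemma~\ref{lem:queue}(a), \eqref{eq:levels} and~\eqref{eq:center}, its contribution is at most
\[
C\sum_mS(2^m)\min\{1,n2^{-m}\}\le CS(n).
\]
The last step follows by splitting the sum at $2^m=n$ into geometric series.

For the part that comes from the active levels, note that $z^w\le1+zw$ for $z\ge1$ and $w\in[0,1]$. With~\eqref{eq:q}, this gives $\E z^{Q_{k,t}}\le e^{zq_kt}$. If $q_kt\le1$, we take $z=1/(q_kt)$ and get $\Pr(Q_{k,t}\ge J)\le e(q_kt)^J$. This inequality is trivial if $q_kt>1$. Together with~\eqref{eq:center}, it yields
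\[
\sum_m\E\big[\1\{Q_{k,T_m}\ge J\}P_m(r)\big]\le C\sum_m\min\big\{1,\ (q_k2^m)^J,\ n2^{-m}\big\}.
\]
If $q_kn\le1$, split the last sum where the second and third entries of the minimum are equal. This bounds it by $C(q_kn)^{J/(J+1)}$. If $q_kn>1$, split it at $2^m=1/q_k$ and at $2^m=n$. This bounds it by $C(1+\log(q_kn))$. In both cases the sum is at most $C\phi(q_kn)$. Multiplying by $8\cdot2^k$ and applying~\eqref{eq:levels} completes the proof.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R=R_{\mathrm{DAL}}(T)$ and $\bar N=\bar N_{x^*}$. By convexity, unbiasedness and Theorem~\ref{thm:lin}, $R\le C_0\int_0^DS(\bar N(r))\,dr$, where $C_0\ge1$ depends only on $b_0$. By~\eqref{eq:growth}, $R\ge\int_0^Dh(r)\bar N(r)\,dr$. Subtracting the second inequality from twice the first gives
\[
R\le\int_0^D\Big(2C_0L\bar N^{1/2}-\tfrac12h\bar N\Big)dr+\int_0^D\Big(2C_0\sigma\bar N^{1/b}-\tfrac12h\bar N\Big)dr .
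\]
The second integrand is positive only if $\bar N^{1/b}<(4C_0\sigma/h)^{1/(b-1)}$. Also $\bar N\le T$. So the second integral is at most $2C_0(4C_0)^{1/(b_0-1)}\Gamma_b(\sigma,h,T)$. The first is treated in the same way, with $(L,2)$ in place of $(\sigma,b)$. This proves the general bound.

For $h=0$ we have $\Gamma_p(s,h,T)=DsT^{1/p}$. Now let $h(r)=\alpha r^{\kappa-1}$ with $\kappa\ge1$. For $\kappa>1$, the two entries of the minimum in $\Gamma_p$ are equal at $r_0=(sT^{1/p-1}/\alpha)^{1/(\kappa-1)}$. Integration gives
\[
\Gamma_p(s,h,T)\le\begin{cases}
\frac{p-1}{p-\kappa}\,\big(s^pD^{p-\kappa}/\alpha\big)^{1/(p-1)},&1\le\kappa<p,\\[4pt]
(s^p/\alpha)^{1/(p-1)}\big(1+\log_+(D/r_0)\big),&\kappa=p,\\[4pt]
\frac{\kappa-1}{\kappa-p}\,(s^\kappa/\alpha)^{1/(\kappa-1)}\,T^{\frac{\kappa-p}{p(\kappa-1)}},&\kappa>p .
\end{cases}
\]
The strongly convex case is $\kappa=2$. The sharp case is $\kappa=1$ with $\alpha=\delta$.
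\end{proof}

\section*{Appendix E}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(s,p)$ be either $(\sigma,b)$ or $(L,2)$, with $s>0$. It suffices to force regret $\Gamma_p(s,h,T)/576$ in each case. For $j\ge0$ put
\[
h_j=\max\{h(3^{-j}D),\ sT^{1/p-1}\},\qquad\eta_j=(h_j/s)^{p/(p-1)}\ge1/T .
\]
The sequence $h_j$ is nonincreasing and bounded by $L+\sigma$. For $r\ge3^{-j}D$, the integrand of $\Gamma_p$ is at most $h_j/\eta_j$. Hence
\begin{equation}\label{eq:disc}
\Gamma_p(s,h,T)\le2D\sum_{j\ge1}3^{-j}h_j/\eta_j .
\end{equation}

\emph{The function.} Let $I_0=[0,D]$. Let $I_{j+1}$ be the left or the right closed third of $I_j$, chosen by independent fair coins. Let $x^*$ be the common point of these intervals. Define $g(x)=h_j\sgn(x-x^*)$ on $I_j\setminus I_{j+1}$, and $g(x^*)=0$. Then $g$ is nondecreasing, so $f(x)=\int_{x^*}^xg$ is convex with minimum $0$. Since $|g(x)|\ge h(|x-x^*|)$ for $x\ne x^*$, the function $f$ has profile $h$. Moreover, $f(x)\ge h_j\operatorname{dist}(x,I_{j+1})$ for all $x$ and $j$.

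\emph{The gradients.} If $|g(x)|>s$, the observation is $g(x)$ itself. Otherwise it is drawn as follows. In the case $(\sigma,b)$, it equals $g(x)/\eta$ with probability $\eta=(|g(x)|/\sigma)^{b/(b-1)}$ and is zero otherwise. Its $b$-th absolute moment is then at most $\sigma^b$. In the case $(L,2)$, it takes the values $\pm L$ with mean $g(x)$. All these distributions satisfy~\eqref{eq:noise}.

\emph{One scale.} Fix $j$ and $t$ with $(t-1)\eta_j\le1/8$, and condition on $I_j$. This determines $g$ outside $I_j$, and $|g|\le h_j$ inside $I_j$. Consider a reference experiment in which $g$ is replaced by $0$ on $I_j$. For every value of the remaining coins, the laws of $x_t$ in the true and the reference experiments are within total variation distance $1/4$.

This is clear for $t=1$. For $t\ge2$ we have $\eta_j\le1/8$, so $h_j\le s$. In the case $(\sigma,b)$, the two experiments can be coupled to agree until a query in $I_j$ returns a nonzero value. That happens before time $t$ with probability at most $(t-1)\eta_j\le1/8$. In the case $(L,2)$, each query adds at most $(h_j/L)^2=\eta_j$ to the Kullback--Leibler divergence of the true experiment from the reference. The claim then follows from Pinsker's inequality.

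In the reference experiment, $x_t$ is independent of $I_{j+1}$. With probability at least $1/2$, it lies at the midpoint of $I_j$ or on the side of that midpoint opposite to $I_{j+1}$. In the true experiment this event has probability at least $1/4$. On it, $\operatorname{dist}(x_t,I_{j+1})\ge3^{-j}D/6$. Averaging over the coins, we get $\E f(x_t)\ge3^{-j}Dh_j/24$.

\emph{All scales.} The numbers $3^{-j}h_j$ decrease by a factor of at least $3$ at each step. So the largest in any subfamily is at least $2/3$ of the sum of that subfamily, and
\[
\E f(x_t)\ge\frac D{36}\sum_j3^{-j}h_j\1\{(t-1)\eta_j\le1/8\}.
\]
Since $\eta_j\ge1/T$, the indicator equals one for at least $1/(8\eta_j)$ of the times $t\le T$. Summing over $t$ and using~\eqref{eq:disc}, we see that the regret averaged over the coins is at least $\Gamma_p(s,h,T)/576$. Some outcome of the coins gives at least this average.
\end{proof}

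\section*{Appendix F}

\begin{proof}[Proof of Theorem~\ref{thm:b0}]
Let $j=\lceil1/(b-1)\rceil$, so that $(j-1)(b-1)<1$. For large $M$ let $T=\lfloor jM/4\rfloor$. We use two linear problems on $[0,1]$. In both, the gradients are i.i.d.\ with values in $\{1,-M\}$.

In the first problem, $-M$ has probability $M^{-b}$. Then $\E_1|G_t|^b\le2$, and the slope is at least $1/2$ for large $M$. The minimizer is $0$ and $h=1/2$ is a profile. Since $K_b(\pi)<\infty$, we have $\E_1\sum_{t\le T}x_t\le K$ for a constant $K$ that does not depend on $M$.

In the second problem, $-M$ has probability $2/M$. Then $\E_2G_t^2\le2M+1$, and the slope is at most $-1$. The minimizer is $1$ and $h=1$ is a profile. So the regret is at most $K_2(\pi)(2M+1)$.

Let $E$ be the event that $-M$ occurs at most $j-1$ times among the first $T$ gradients. By Markov's inequality, $E$ has probability at least $1/2$ in the second problem. On $E$, the likelihood ratio of the second problem to the first is at most $(2M^{b-1})^{j-1}=o(M)$. Therefore
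\[
K_2(\pi)(2M+1)\ge\E_2\Big[\1_E\sum_{t\le T}(1-x_t)\Big]\ge\frac T2-(2M^{b-1})^{j-1}K=\frac{jM}8-o(M).
\]
Letting $M\to\infty$ gives $K_2(\pi)\ge j/16\ge1/(16(b-1))$. If $K_b(\pi)$ were finite for all $b\in(1,2]$, letting $b\downarrow1$ would give $K_2(\pi)=\infty$, a contradiction.
\end{proof}

\end{document}
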